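# Model-Free Minimax Estimation and BIC with a Dimension Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

BIC is built on the residual variance, which vanishes once the predictors outnumber the observations. The usual remedy is to assume sparsity. We study what can be done without sparsity, normality, or a correctly specified linear model. We assume that linear combinations of the data have bounded kurtosis, that the response has a bounded second moment, and that the unknown second moment matrix of the $d$ predictors has its eigenvalues in a known interval $[\kappa,1]$. The answer is governed by an effective dimension $d_e$ of the same order as $d$. If $d_e\le\gamma n$ for a known constant $\gamma\ne1$, we estimate any $q\le n$ coefficients of the best linear predictor with mean squared error $O\{(q/n)^{\omega}\}$, and its residual variance with mean squared error $O(n^{-\omega})$. Here $\omega=1$ for $\gamma<1$, while for $\gamma>1$ the exponent $\omega<1$ is an explicit ratio of elliptic integrals. Both rates are minimax optimal up to constants when $d/n$ lies in an explicit range and $q\le n^{\kappa^*}$ for some $\kappa^*<1$. With only componentwise moment bounds, no power of $n$ is attainable. The variance estimator yields a BIC for selecting among $q=o(n^{\omega/(1+\omega)})$ candidate predictors while all others are retained, even when every model interpolates the data. With nonvanishing noise, this BIC is consistent under a signal condition that is rate optimal for bounded $q$.

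KEY WORDS: BIC; Dense Regression; Minimax Rate; Model Misspecification; SCAD; U-Statistics

## 1. INTRODUCTION

Regression analyses often adjust for about as many predictors as there are observations. Variable selection is then commonly carried out by a shrinkage method such as SCAD (Fan and Li, 2001), tuned by an information criterion. Wang et al. (2009) proved that a modified BIC does this consistently when the dimension $d$ grows like a power of $n$ smaller than one. They allowed a dense true model and a non-normal random design. They also observed that their criterion is undefined for $d>n$, where the residual variance of the full model is zero, and asked what should replace it.

For sparse models the question has been answered by Chen and Chen (2008), Kim et al. (2012), Fan and Tang (2013), and Wang et al. (2013). Their criteria compare only models much smaller than $n$, so the residual variance never degenerates. For dense models, one must estimate it with no residual degrees of freedom.

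Work on this estimation problem relies on knowing a good deal about the distribution. With a known predictor covariance, root-$n$ estimation is possible when $d$ is proportional to $n$ (Dicker, 2014; Chen et al., 2024). With an unknown covariance there are impossibility results for $d$ much larger than $n$ (Verzelen and Gassiat, 2018; Bradic et al., 2022). Kong and Valiant (2018) obtained a consistent estimator for an unknown covariance by combining U-statistics with a polynomial approximation of the inverse. They assumed a linear model with independent noise, and predictors that are linear in independent variables. For proportional $d$, their bound gives an error of $n^{-c/\log\log n}$. They left open the case of an unknown covariance together with an arbitrary response, and doubted that a fully general extension holds. Recently, Lu (2026) used resolvent methods to study optimal estimation of linear functionals in linear models of proportional dimension. We claim no priority for rates in the correctly specified linear model. Our subject is what remains true without it.

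Without a linear model, the problem is difficult even for $d<n$. The least squares estimator can have a bias of order $d/n$, and the correction of Chang et al. (2023) restores root-$n$ inference for $d=o(n^{2/3})$. Higher order influence functions (Robins et al., 2008; Liu et al., 2017) handle related functionals under boundedness conditions, with dimensions smaller than $n$ by logarithmic factors. It is thus natural to ask where root-$n$ estimation ends under moment conditions alone, and what rate holds beyond that point.

We answer both questions for well conditioned predictors with bounded kurtosis in every direction. Root-$n$ estimation holds until an effective dimension reaches $n$. Beyond that point the minimax mean squared error for $q$ coefficients is of exact order $(q/n)^\omega$, over the ranges of $d$ and $q$ given in Theorem 2. When leverages concentrate, the effective dimension is $d\{1+o(1)\}$. In that case nonlinearity, heteroscedasticity, heavy tails and dependence among the coordinates cost nothing in the exponent, compared with the normal linear model. We then obtain a BIC that is defined and consistent for $d>n$.

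Our estimators have the form used by Kong and Valiant (2018) and in the work on higher order influence functions. The main new tool is a variance bound that needs only fourth moments and loses no factor growing with the order of the U-statistic. Its proof adapts the counting argument for quasi-random graphs (Chung et al., 1989) and the subordination argument of Littlewood (1925). The exponent is a harmonic measure, as is familiar from numerical analytic continuation (Trefethen, 2020).

Section 2 presents the estimators and the theory. Section 3 gives examples, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. BIC WITH CORRECTED ESTIMATORS

### 2.1. The Corrected Estimators

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)\in\mathbb R\times\mathbb R^d$. Define

$$\Sigma=E(XX^\top),\qquad \beta=\Sigma^{-1}E(XY),\qquad \varepsilon=Y-X^\top\beta,\qquad \sigma^2=E\varepsilon^2 .$$

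Thus $X^\top\beta$ is the best linear predictor. The error $\varepsilon$ is orthogonal to $X$, but may otherwise depend on it in any way.

For a function of $m$ observations, let $\mathbb U[\cdot]$ be its average over all ordered $m$-tuples of distinct observations. Put $M_i=I-X_iX_i^\top$ and $M=I-\Sigma$. Given a real polynomial $f$ with $f(1)=1$, write $P(w)=\{1-f(w)\}/(1-w)=\sum_jP_jw^j$ and define

$$\hat\beta=\sum_jP_j\,\mathbb U\big[M_1\cdots M_jX_{j+1}Y_{j+1}\big],\tag{2.1}$$

$$\hat\sigma^2=\frac1n\sum_{i=1}^nY_i^2-\sum_jP_j\,\mathbb U\big[Y_{j+2}X_{j+2}^\top M_1\cdots M_jX_{j+1}Y_{j+1}\big].\tag{2.2}$$

No matrix is inverted, so both are defined for $d>n$. Since $P(M)\Sigma=I-f(M)$,

$$E\hat\beta=\beta-f(M)\beta,\qquad E\hat\sigma^2=\sigma^2+\beta^\top\Sigma f(M)\beta .\tag{2.3}$$

### 2.2. The Main Challenge

For the bias in (2.3) to be a negative power of $n$, the degree of $f$ must be of order $\log n$. The variance of a U-statistic of order $m$ is a sum over $m!$ permutations. Under normality each term can be computed. Under moment conditions the obvious tool is the Cauchy–Schwarz inequality, which loses a factor $m!$. For $m\asymp\log n$ this exceeds every power of $n$, and even a loss of $C^m$ would change the exponent.

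We must therefore show that all but two permutations are negligible, and bound those two with no loss per factor. Theorem 3 shows that the difficulty is real, because polynomial rates fail for some bounded designs.

### 2.3. Technical Conditions

Let $x=\Sigma^{-1/2}X$, and let $\|\cdot\|$ be the Euclidean or operator norm. Define the *effective dimension*

$$d_e=\big\|E(\|x\|^2xx^\top)\big\| .$$

Jain et al. (2018) call this quantity the statistical condition number. Fix constants $\Lambda>3$, $0<\kappa<1$ and $\gamma>0$ with $\gamma\neq1$.

(C1) $EV^4\le\Lambda(EV^2)^2$ for every linear combination $V$ of $Y$ and the components of $X$.

(C2) The eigenvalues of $\Sigma$ lie in $[\kappa,1]$, and $EY^2\le1$.

(C3) $d_e\le\gamma n$.

Write $\mathcal P$ for the set of distributions on $\mathbb R\times\mathbb R^d$ that satisfy (C1)–(C3).

Up to the value of $\Lambda$, condition (C1) says that $\varepsilon$ and all linear forms in $X$ have bounded kurtosis. The two upper bounds in (C2) can be replaced by any known constants, by rescaling. Concerning (C3), taking a trace and using the Cauchy–Schwarz inequality gives

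$$d\le d_e\le\min\Big[\Lambda d,\ d+\{\Lambda\operatorname{var}(\|x\|^2)\}^{1/2}\Big].\tag{2.4}$$

In particular, $d_e/d\to1$ whenever $\operatorname{var}(\|x\|^2/d)\to0$.

### 2.4. The Minimax Rates

Put $\rho=1-\kappa$ and $K=\lceil\log(2n/\kappa)/\log(1/\rho)\rceil$. Let $\mathcal C\subset\{1,\dots,d\}$ be a given set of $q$ predictors, with $1\le q\le n$.

If $\gamma<1$, set $\omega=1$ and $f(w)=w^K$. If $\gamma>1$, define on the closed upper half-plane

$$\ell(w)=c_\ell\int_\rho^w\frac{ds}{\sqrt{s(s-\rho)(1-\rho s/\gamma)}},$$

where the root is positive on $(\rho,\gamma/\rho)$ and $c_\ell>0$ is chosen so that $\ell(0)=i\pi$. Set

$$L=\ell(\sqrt\gamma),\qquad \omega=\ell(1)/\ell(\sqrt\gamma)\in(0,1).\tag{2.5}$$

For an integer $k$, the function $\cosh\{k\ell(w)\}$ extends analytically to $|w|<\gamma/\rho$; see Appendix A. Take $k=\lfloor\log(n/q)/(2L)\rfloor$, and let $f$ be its Taylor polynomial of degree $K$ at zero, scaled so that $f(1)=1$.

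**Theorem 1.** *Assume (C1)–(C3). There are constants $C$ and $n_0$, depending only on $(\gamma,\kappa,\Lambda)$, such that for $n\ge n_0$*

$$E\|\hat\beta_{\mathcal C}-\beta_{\mathcal C}\|^2\le C(q/n)^\omega .$$

*With $f$ chosen for $q=1$, we also have $E(\hat\sigma^2-\sigma^2)^2\le Cn^{-\omega}$.*

For $\gamma<1$ these are the parametric rates. They cannot be improved even in the normal linear model with $\Sigma=I$, which satisfies (C3) when $d+2\le\gamma n$. The next theorem shows that the slower rates for $\gamma>1$ cannot be improved either. Let $\mathcal S_T=\{j\in\mathcal C:\beta_j\ne0\}$.

**Theorem 2.** *Assume $\gamma>1$, $3\gamma n/\Lambda\le d+2\le\gamma n$, and $q\le n^{\kappa^*}$ for a fixed $0\le\kappa^*<1$. There is $c>0$ such that, for all large $n$,*

$$\inf_{\check\beta}\sup_{\mathcal P}E\|\check\beta-\beta_{\mathcal C}\|^2\ge c(q/n)^\omega,\qquad \inf_{\check\sigma^2}\sup_{\mathcal P}E(\check\sigma^2-\sigma^2)^2\ge cn^{-\omega}.$$

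*Moreover, every selector differs from $\mathcal S_T$ with probability at least $1/4$ under some member of $\mathcal P$ that has $\sigma^2=1/2$ and $\beta_j^2\ge cn^{-\omega}$ for all $j\in\mathcal S_T$. If $d+2=\lfloor\gamma n\rfloor$, these conclusions hold with $\mathcal P$ restricted to normal distributions.*

If $\Lambda>3\gamma$, the range in Theorem 2 includes dimensions below $n$. The root-$n$ boundary is therefore located by $d_e$ rather than by $d$.

Wang et al. (2009) bounded only the fourth moments of the individual predictors. In the present setting that would not suffice.

**Theorem 3.** *Fix $\gamma>0$ and $0<\kappa<1$, and let $d$ be the power of two in $(\kappa\gamma n/2,\kappa\gamma n]$. Consider the distributions satisfying (C2) and (C3) for which $Y$ and all components of $X$ are bounded by one in absolute value. For large $n$, the minimax mean squared errors for $\beta_1$ and $\sigma^2$ over this class are at least $n^{-C/\log\log n}$.*

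*Remark 1.* The estimators can be approximated in randomized polynomial time by color-coding (Alon et al., 1995). For a U-statistic of order $m$, give each observation one of $m$ random colors. The sum over tuples with distinct colors is computed by a recursion over sets of colors, in $O(2^mnd)$ operations. Dividing it by the total number of tuples and by $m!/m^m\ge e^{-m}$ makes it unbiased given the data. The expansion in Appendix A and Lemma 1 bound the second moment of each coordinate by $C^m=n^{O(1)}$. Since $|P_j|=n^{O(1)}$, averaging polynomially many colorings preserves Theorem 1.

*Remark 2.* Suppose (C1) and (C2) hold, $d\to\infty$ and $d\log d=o(n)$. Split the sample into $\lceil16\log d\rceil$ equal blocks, compute $\hat\beta$ on each with $\gamma=1/2$, and take coordinatewise medians. By (2.4), Theorem 1 and Hoeffding's inequality, all $d$ coefficients are estimated with uniform error $O_p\{(\log d/n)^{1/2}\}$.

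### 2.5. BIC with Unpenalized and Shrinkage Estimators

Suppose that the predictors in $\mathcal C$ are open to selection and the other $d-q$ are kept in every model. The latter may outnumber the observations and may all have nonzero coefficients.

For $b\in\mathbb R^q$, let $\hat\sigma^2(b)$ be the statistic (2.2) with response $Y-X_{\mathcal C}^\top b$, predictors $X_{\mathcal C^c}$, and the polynomial $f$ chosen for $q$. It is a quadratic function of $b$, and it reduces to the ordinary mean squared residual when $\mathcal C^c$ is empty. For $\mathcal S\subset\mathcal C$, let $\hat\sigma^2_{\mathcal S}$ be its minimum over vectors supported on $\mathcal S$. With $r_n=(q/n)^{\omega/2}$, define

$$\mathrm{BIC}_{\mathcal S}=\log\hat\sigma^2_{\mathcal S}+|\mathcal S|\,C_nr_n^2 .\tag{2.6}$$

For shrinkage we use the one-step SCAD estimator of Zou and Li (2008). Let $\tilde b$ minimize $\hat\sigma^2(b)$, and let $\hat b_\lambda$ minimize $\hat\sigma^2(b)+\sum_j\dot p_\lambda(|\tilde b_j|)|b_j|$. Here $\dot p_\lambda$ equals $\lambda$ on $[0,\lambda]$, vanishes beyond $3.7\lambda$, and is linear in between. Let $\mathcal S_\lambda$ be the support of $\hat b_\lambda$, and let $\hat\lambda$ minimize

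$$\mathrm{BIC}_\lambda=\log\hat\sigma^2(\hat b_\lambda)+|\mathcal S_\lambda|\,C_nr_n^2 .\tag{2.7}$$

We need one more condition.

(C4) $\liminf\sigma^2>0$, $\ C_n\to\infty$, $\ qr_n^2\to0$, and $\min_{j\in\mathcal S_T}\beta_j^2/(C_nr_n^2)\to\infty$.

**Theorem 4.** *Assume (C1)–(C4). With probability tending to one, $\hat\sigma^2(\cdot)$ is positive and strictly convex, $\mathcal S_T$ is the unique minimizer of (2.6), and $\mathcal S_{\hat\lambda}=\mathcal S_T$.*

The sequence $C_n$ may diverge arbitrarily slowly. Hence, in the setting of Theorem 2, the signal condition in (C4) is rate optimal for bounded $q$. It has the optimal exponent for $q=n^{o(1)}$.

## 3. NUMERICAL ILLUSTRATIONS

Table 1 gives values of (2.5) obtained by quadrature. No simulation is reported.

Table 1: The Exponent $\omega$

| | $\gamma<1$ | $\gamma=2$ | $\gamma=10$ |
|---|---|---|---|
| $\kappa=0.5$ | 1 | 0.78 | 0.55 |
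| $\kappa=0.1$ | 1 | 0.44 | 0.26 |

*Example 1.* Let $x$ consist of independent random signs, so that $d_e=d$. Let $Y$ be any binary response whose residual variance is bounded away from zero. Then (C1) holds, although the regression is typically nonlinear and heteroscedastic. With $\kappa=0.5$, each coefficient is estimated with error $O_p(n^{-1/2})$ when $d=0.99n$. When $d=2n$, the error is of order about $n^{-0.39}$.

*Example 2.* Let $x=\xi g$, where $g$ is standard normal and $\xi$ is an independent scalar with $E\xi^2=1$. Then $d_e=(d+2)E\xi^4$. For the multivariate $t$ distribution with six degrees of freedom, $E\xi^4=2$. Under (C1) and (C2), Theorem 1 then gives the root-$n$ rate if $\limsup d/n<1/2$, and a polynomial rate for every larger fixed ratio. The distributions used to prove Theorem 2 have this form, with $\xi$ taking two values, one of them zero.

## 4. CONCLUDING REMARKS

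Several limitations should be noted. Firstly, the estimators use the constants $\gamma$ and $\kappa$, and the exact order at $\gamma=1$ is not determined. Secondly, the lower bounds concern the worst case over $\mathcal P$, and a particular distribution may allow a faster rate. Thirdly, the estimation rate is exact for polynomially growing $q$, but the selection thresholds in Theorems 2 and 4 then differ by the factor $q^\omega$. Lastly, the results are asymptotic, and the value of $n_0$ given by our proof is very large.

## APPENDIX

Throughout, $n$ is large, and $c$ and $C$ denote positive constants depending only on $(\gamma,\kappa,\Lambda)$.

### Appendix A. Proof of Theorem 1

Let $\delta=(q/n)^{1/2}$. Put $R=\sqrt\gamma$ if $\gamma>1$, and $R=\rho+\kappa\sqrt\gamma$ if $\gamma<1$. In both cases $R>\rho$. Write $\|P\|_R=\max_{|w|=R}|P(w)|$.

*Step 1 (The polynomial).* We show that

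$$\max_{[0,\rho]}|f|\le C\delta^\omega,\qquad \|P\|_R\le C\delta^{\omega-1}.\tag{A.1}$$

For $\gamma<1$ this follows from $\rho^K\le1/n$ and $R<1$.

Let $\gamma>1$. By the Schwarz–Christoffel theorem, $\ell$ maps the upper half-plane conformally onto a rectangle, whose corners are the images of $0,\rho,\gamma/\rho,\infty$. The inversion $w\mapsto\gamma/\bar w$ exchanges $0$ with $\infty$ and $\rho$ with $\gamma/\rho$. It therefore corresponds to reflection of the rectangle in its vertical midline. Consequently:

- the rectangle is $[0,2L]\times[0,\pi]$;
- the interval $[0,\rho]$ is mapped to its left side;
- the semicircle $|w|=R$ is mapped to the line $\operatorname{Re}\ell=L$, and the half-disc to the left half of the rectangle.

The function $g=\cosh(k\ell)$ is real on $(-\infty,\gamma/\rho)$. By reflection it is analytic in $|w|<\gamma/\rho$, where $|g|\le e^{2kL}\le n$. By Cauchy's estimate, its Taylor polynomial of degree $K$ differs from it by at most $n\rho^K/\kappa\le1/2$ on $|w|\le R$.

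Furthermore, $|g|\le1$ on $[0,\rho]$, $|g|\le e^{kL}$ on $|w|\le R$, and $g(1)=\cosh(k\omega L)$. Hence $|f|\le6e^{-k\omega L}$ on $[0,\rho]$ and $|f|\le6e^{k(1-\omega)L}$ on $|w|=R$. Since $e^{-kL}\asymp\delta$ and $R>1$, (A.1) follows.

*Step 2 (The Hoeffding decomposition).* Let $z=(x^\top,\varepsilon/\sigma)^\top$, omitting the last coordinate if $\sigma=0$. Then $Ezz^\top=I$. Also $X=\Gamma z$ with $\Gamma=(\Sigma^{1/2},0)$, and $Y=y^\top z$ with $\|y\|\le1$. Writing $\Delta_i=z_iz_i^\top-I$, we have

$$M_i=M-\Gamma\Delta_i\Gamma^\top,\qquad X_iY_i=\Gamma(I+\Delta_i)y .$$

Put $G(w)=(wI-M)^{-1}$ and $B(w)=\Gamma^\top G(w)\Gamma$. The symmetric matrix $B(w)$ acts only on the coordinates of $x$, and we identify it with that block when convenient. Its Laurent series contains only negative powers of $w$. By the choice of $R$,

$$\|B(w)\|\le\max_{0\le s\le\rho}\frac{1-s}{R-s}=\gamma^{-1/2}\qquad\text{for }|w|=R.\tag{A.2}$$

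Expand $M_1\cdots M_j$. After relabeling the observations, the terms with $m$ factors $\Delta$ add up to the coefficient of $w^{-j-1}$ in

$$(-1)^mG\,\Gamma\Delta_1\Gamma^\top G\cdots\Gamma\Delta_m\Gamma^\top G .$$

Summing against $P_j$ amounts to integrating against $P(w)\,dw/(2\pi i)$ over $|w|=R$.

Let $\hat\theta$ be either $u^\top\hat\beta$, for a unit vector $u$, or $\hat\sigma^2-n^{-1}\sum_iY_i^2$. Include the end factors $I+\Delta$ and collect terms by the total number of $\Delta$'s. This gives

$$\hat\theta-E\hat\theta=\sum_{m=1}^{K+1}(-1)^{m-1}\,\mathbb U[H_m^\circ],\tag{A.3}$$

where

$$H_m=\frac1{2\pi i}\oint P(w)\,a(w)^\top z_1z_1^\top B(w)z_2z_2^\top\cdots B(w)z_mz_m^\top a'(w)\,dw,$$

and $H_m^\circ$ is $H_m$ with each $z_lz_l^\top$ replaced by $\Delta_l$. Here $a'=(I-B)y$. In the first case $a=\Gamma^\top Gu$. In the second case $a=a'$, and the additional term $y^\top\Delta_1y$ for $m=1$ integrates to zero. In both cases $a(w)=\sum_{j\ge0}a_jw^{-j}$ with real coefficients and $\sum_j\|a_j\|R^{-j}\le C$. The same holds for $a'$.

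For a permutation $\tau$, let $H_{m,\tau}=H_m(z_{\tau(1)},\dots,z_{\tau(m)})$. The terms of (A.3) are uncorrelated. The map $H\mapsto H^\circ$, which centers each argument, is an orthogonal projection in $L^2$ that commutes with permutations. Since $\sum_\tau E(H_mH_{m,\tau})=E(\sum_\tau H_{m,\tau})^2/m!$, we obtain

$$E\,\mathbb U[H_m^\circ]^2=\frac{(n-m)!}{n!}\sum_\tau E(H_m^\circ H^\circ_{m,\tau})\le\frac2{n^m}\sum_\tau E(H_mH_{m,\tau}).\tag{A.4}$$

*Step 3 (All but two permutations are negligible).* Let $D=\gamma n$. Call

$$h=(a^\top z_1)(x_1^\top B_1x_2)\cdots(x_{m-1}^\top B_{m-1}x_m)(z_m^\top a')$$

a *chain* if $\|a\|,\|a'\|\le1$ and $\|B_l\|\le D^{-1/2}$ for all $l$. Complex entries are allowed.

**Lemma 1.** *Let $h$ and $h'$ be chains of length $m\le K+1$. If $\tau$ is the identity or the reversal, then $|E(hh'_\tau)|\le\Lambda^2$. The sum of $|E(hh'_\tau)|$ over all other $\tau$ is at most $Cmn^{-1/32}$.*

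*Proof.* Put $\nu_l=\|x_l\|/\sqrt D$. By (C1), (C3) and $d\le D$, for all complex vectors $v,v'$,

$$E|v^\top z_l|^4\le\Lambda\|v\|^4,\qquad E\nu_l^4\le1,\qquad E\big(\nu_l^2|v^\top x_l||v'^\top x_l|\big)\le\|v\|\|v'\|.\tag{A.5}$$

Represent $h$ and $h'_\tau$ as two paths on the vertex set $\{1,\dots,m\}$. Each vertex occurs in exactly four linear factors of $hh'_\tau$. Call an edge $\{l,l+1\}$ of the first path *single* if it is not an edge of the second, and let $s$ be the number of single edges. Only the identity and the reversal have $s=0$.

The single edges cut $\{1,\dots,m\}$ into $s+1$ intervals. Call the endpoints of these intervals *exceptional*. There are at most $2s+2$ of them. Every other vertex $l$ is joined by two edges to $l-1$ and by two edges to $l+1$. We claim that

$$|E(hh'_\tau)|\le\Lambda^{2s+2}D^{-s/32}.\tag{A.6}$$

Choose single edges greedily, so that no two chosen edges share a vertex or are joined by an edge of either path. The two ends of an edge and their neighbors make up at most eight vertices. Each choice therefore rules out at most sixteen edges of the first path, and at least $s/16$ edges are chosen.

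Condition on the observations at all vertices outside the chosen edges. The conditional expectation factorizes over the chosen edges. The edge $\{l,l+1\}$ contributes

$$E(Fx_l)^\top B_l\,E(F'x_{l+1}),$$

where $F=\prod_{i=1}^3v_i^\top z_l$ collects the other three factors at $l$, and $F'=\prod_{i=1}^3v_i'^\top z_{l+1}$ those at $l+1$. By duality and Hölder's inequality, $\|E(Fx_l)\|\le\Lambda\prod_i\|v_i\|$. The contribution is thus at most

$$\Lambda^2D^{-1/2}\prod_{i=1}^3\|v_i\|\|v_i'\|$$

in modulus. Each of the six norms is at most one for an end vector, and at most $\nu_t$ for an edge leading to a vertex $t$. In effect the pair is removed at the cost $\Lambda^2D^{-1/2}$, and each edge leaving it becomes a factor $\nu_t$ at its other end.

Now take absolute values and integrate the remaining vertices one at a time, starting with the exceptional ones. Each vertex still carries four factors, which are linear forms or copies of its own $\nu$. By Hölder's inequality and (A.5), integrating it costs at most $\Lambda$. Each of its edges again becomes a factor $\nu_t$ at the other end.

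Finally, integrate the nonexceptional vertices in increasing order. When the turn of $l$ comes, its two edges to $l-1$ have already become $\nu_l^2$. Its other two factors are either $\nu_l^2$ or the two edges to $l+1$. By the last two inequalities in (A.5), the cost is at most one. This proves (A.6). The same integration with no chosen edges shows that $hh'_\tau$ is integrable.

The second path traverses each of the $s+1$ intervals consecutively, in one of two directions. Hence at most $\binom{m-1}s(s+1)!\,2^{s+1}\le2(4m)^s$ permutations have a given $s$. Since $m=O(\log n)$, summing (A.6) over $s\ge1$ proves the lemma. ∎

By (A.2), $\|B(w)/\sqrt n\|\le D^{-1/2}$ on the circle. Apply Lemma 1 under the two contour integrals in (A.4). For the identity and the reversal, use the Cauchy–Schwarz inequality instead. We get

$$\operatorname{var}(\hat\theta)\le\frac4n\sum_{m=1}^{K+1}n^{1-m}EH_m^2+CK^2n^{-1/32}\,\frac{\|P\|_R^2}n.\tag{A.7}$$

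*Step 4 (The two remaining permutations).* We show that the sum in (A.7) is at most $C\|P\|_R^2$. Expand $a(w)$ and $a'(w)$ in their Laurent series and use Minkowski's inequality. It then suffices to treat constant real unit vectors $a,a'$, with $wP(w)$ replaced by a bounded function $\phi$ on the circle, and to obtain the bound $C\sup|\phi|^2$.

Let $\langle\cdot\rangle$ denote the average over $|w|=R$. The term $m=1$ is at most $\Lambda\sup|\phi|^2$. Define random vector functions on the circle by

$$F_1=n^{-1/2}\phi\,Bx_1z_1^\top a,\qquad F_{l+1}=n^{-1/2}Bx_{l+1}x_{l+1}^\top F_l .$$

For $m\ge2$ we have $n^{(1-m)/2}H_m=(z_m^\top a')\,x_m^\top\langle F_{m-1}\rangle$. By (C1), its second moment is at most $\Lambda E\|\langle F_{m-1}\rangle\|^2$.

Let $\|F\|_*^2=E\langle\|F\|^2\rangle$. By (A.2) and (C3), the map taking $F_l$ to $F_{l+1}$ is a contraction in this norm, on functions independent of $x_{l+1}$. Let $F_l^+$ be the part of the Fourier series of $F_l$ with nonnegative powers of $w$. Because $B$ has only negative powers, $F_{l+1}^+$ is an orthogonal projection of the image of $F_l^+-\langle F_l\rangle$. Parseval's identity gives

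$$\|F_{l+1}^+\|_*^2\le\|F_l^+\|_*^2-E\|\langle F_l\rangle\|^2 .$$

Summing over $l$ yields $\sum_lE\|\langle F_l\rangle\|^2\le\|F_1\|_*^2\le\sqrt\Lambda\sup|\phi|^2$, as required.

Combining this with (A.7) and (A.1), we obtain

$$\operatorname{var}(\hat\theta)\le C\|P\|_R^2/n\le C\delta^{2\omega}/q .\tag{A.8}$$

Condition (C2) gives $\beta^\top\Sigma\beta\le1$ and $\|\beta\|^2\le1/\kappa$. By (2.3) and (A.1), both biases are at most $C\delta^\omega$ in norm. Finally, $\operatorname{var}(n^{-1}\sum_iY_i^2)\le\Lambda/n$. Adding squared biases and variances proves the theorem. ∎

### Appendix B. Proof of Theorem 2

Take $\mathcal C=\{1,\dots,q\}$, $R=\sqrt\gamma$ and $\eta=n^{-(1-\kappa^*)/4}$. The number $\delta\in[n^{-1/2},1]$ is chosen in Step 5.

*Step 1 (Reduction to normal data).* Let $\vartheta=(d+2)/(\gamma n)\in[3/\Lambda,1]$. Multiply a centered normal vector $(Y,X)$ satisfying (C2) by an independent scalar, equal to $\vartheta^{-1/2}$ with probability $\vartheta$ and to zero otherwise. This leaves $\Sigma$, $\beta$ and $\sigma^2$ unchanged. The new law has kurtosis $3/\vartheta\le\Lambda$ and $d_e=(d+2)/\vartheta=\gamma n$, so it belongs to $\mathcal P$.

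A sample of size $n$ from this law can be generated from $N=\lceil\vartheta n+n^{2/3}\rceil$ normal observations, except with probability $o(1)$. We may thus work with $N$ normal observations, where

$$d/N=\gamma+O(n^{-1/3})=\gamma+o(\eta).$$

If $d+2=\lfloor\gamma n\rfloor$, we omit the multiplier and take $N=n$.

*Step 2 (A rational function).* Let $t_*=\kappa(\gamma-\rho)/\rho$ and $\mathcal I=[(R-1)^2,(R+1)^2]$. The map $t=1+\gamma-w-\gamma/w$ takes the upper half of the disc $|w|<R$ onto the upper half-plane. It sends $(0,\rho]$ to $(-\infty,-t_*]$, the semicircle to $\mathcal I$, and $w=1$ to $t=0$. With $k=\lceil\log(1/\delta)/L\rceil$, define

$$\psi(t)=\cosh[k\{L-\ell(w)\}]/\cosh(kL).$$

By the description of $\ell$ in Appendix A, $\psi$ is real on $(-t_*,\infty)$. It therefore extends analytically to the complement of $(-\infty,-t_*]$. It satisfies $|\psi|\le1$ and $\psi(0)\ge e^{-k\omega L}\ge c\delta^\omega$.

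If $t$ is real and within $C\eta$ of $\mathcal I$, then $w$ is within $O(\sqrt\eta)$ of the semicircle. Since $\ell$ is Lipschitz there and $k\sqrt\eta\to0$, we have $|\psi(t)|\le3\delta$ for such $t$.

Apply Cauchy's formula to $\{\psi(t)-\psi(0)\}/t$ along the cut, parametrized as $-t_*/s$. This gives

$$\psi(t)=\psi(0)-\int_0^1\varphi(s)\sqrt{s(1-s)}\,\frac t{t_*+st}\,\mu(ds).$$

Here $\varphi(s)=-\operatorname{Im}\psi(-t_*/s+i0)\in[-1,1]$, and $\mu(ds)=ds/\{\pi\sqrt{s(1-s)}\}$ is a probability measure.

For $0\le t\le9\gamma$, the series $t/(t_*+st)=\sum_{j\ge0}\{t/(t_*+t)\}^{j+1}(1-s)^j$ converges geometrically, uniformly in $s$. By Carathéodory's theorem, there are points $s_1,\dots,s_J\in(0,1)$ and probability weights $p_l$ that reproduce the $\mu$-integrals of $\varphi(s)\sqrt{s(1-s)}(1-s)^j$ for $j\le J-2$. With a suitable $J=O(\log n)$, replacing $\mu$ by this discrete measure changes $\psi$ by at most $\delta$ on $[0,9\gamma]$.

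For a small constant $\epsilon_0$, put

$$t_l=\frac{(1+\eta)t_*}{s_l},\quad \zeta_l=\epsilon_0\sqrt{p_l(1-s_l)},\quad \alpha_l=\epsilon_0\varphi(s_l)\sqrt{p_l/s_l},\quad b_n=\epsilon_0^2\psi(0).$$

Evaluating the discretized function at $t/(1+\eta)$ shows that

$$\chi(t)=b_n-\sum_l\alpha_l\zeta_l\frac t{t_l+t}\quad\text{satisfies}\quad|\chi(t)|\le4\epsilon_0^2\delta\ \text{ when }\operatorname{dist}(t,\mathcal I)\le\eta .\tag{A.9}$$

*Step 3 (A conjugate prior).* Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$, and let $e_0=0$. For vectors $u_{jl}\in\mathbb R^{d-q}$, with $0\le j\le q$ and $1\le l\le J$, let $V$ be the matrix with columns $(\zeta_le_j^\top,u_{jl}^\top)^\top$. It has $m=(q+1)J$ columns, and $\sqrt{m/n}=o(\eta)$. Give the $u_{jl}$ the joint density proportional to

$$\det(I+V^\top V)^{-N/2}\exp\Big(-\frac N2\sum_{j,l}t_l\|u_{jl}\|^2\Big).$$

For a unit vector $v=(v_0,\dots,v_q)^\top$, consider the normal linear model with

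$$\Sigma=(I+VV^\top)^{-1},\qquad \beta_{\mathcal C}=b_n\sum_jv_je_j,\qquad \beta_{\mathcal C^c}=\sum_{j,l}v_j\alpha_lu_{jl},\qquad \sigma^2=\tfrac12 .$$

Let $Z_1,\dots,Z_q$ be the first $q$ columns of the design matrix, and let $\mathbb W$ consist of the others. Put $Z_0=0$, $\mathbb Z=(Z_0,\dots,Z_q)$ and $\mathbb K=\mathbb W\mathbb W^\top/N$.

The determinant in the prior cancels the one in the likelihood of the design. Given the design, the $u_{jl}$ are therefore independent, with

$$u_{jl}\sim \mathcal N(-\zeta_lQ_l\mathbb W^\top Z_j,\ Q_l),\qquad Q_l=(Nt_lI+\mathbb W^\top\mathbb W)^{-1}.\tag{A.10}$$

The law of the design does not depend on $v$. Given the design, the response vector has law

$$\mathcal N\Big(\chi(\mathbb K)\mathbb Zv,\ \ \tfrac12I+\sum_l\alpha_l^2\,\mathbb K(t_lI+\mathbb K)^{-1}\Big).\tag{A.11}$$

*Step 4 (Condition (C2) holds with probability tending to one).* We use the following bound of Davidson and Szarek (2001). The singular values of an $n_1\times n_2$ standard normal matrix with $n_1\le n_2$ lie within $\sqrt{n_1}+t$ of $\sqrt{n_2}$, with probability at least $1-2e^{-t^2/2}$. Since $\Sigma\preceq I$, it gives $\|\mathbb Z\|\le2\sqrt N$ with probability tending to one.

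Given $V$, the row covariance of $\mathbb W$ is at most $I$ and equals $I$ on a subspace of dimension $d'=d-q-m$. Hence $\mathbb W\mathbb W^\top$ lies between two standard Wishart matrices, with $d'$ and $d-q$ degrees of freedom. So the spectrum of $\mathbb K$ is within $o_p(\eta)$ of $\mathcal I$.

Let $S$ be the smaller Wishart matrix, and put $T=\operatorname{tr}(Nt_*I+S)^{-1}$. Gaussian integration by parts gives

$$E(N-Nt_*T)=d'ET-E\{T(N-Nt_*T)\}-E\operatorname{tr}\{S(Nt_*I+S)^{-2}\}.$$

The last trace is at most $T$. By Jensen's inequality,

$$t_*(ET)^2+\{(d'-1)/N-1+t_*\}ET\le1 .$$

If $(d'-1)/N=\gamma+o(\eta)$ is replaced by $\gamma$, the positive root of the corresponding equation is $\rho/(\gamma-\rho)$. The Gaussian Poincaré inequality gives $\operatorname{var}(T)=O(n^{-2})$. Thus $T\le\rho/(\gamma-\rho)+o_p(\eta)$.

Since $(\gamma-1)/t_*+\rho/(\gamma-\rho)=\rho/\kappa$, it follows that, uniformly in $l$,

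$$\operatorname{tr}Q_l\le\frac{d-q-N}{Nt_l}+T\le\frac\rho\kappa-\frac{\gamma-1}{(1+\eta)t_*}(\eta+1-s_l)+o_p(\eta).\tag{A.12}$$

Write $V=\bar V+\tilde V$, where $\bar V$ is the conditional mean given the design. When $\|\mathbb Z\|\le2\sqrt N$, we have $\|Q_l\mathbb W^\top\mathbb Z\|\le t_l^{-1/2}\le C\sqrt{s_l}$. For any vector $a=(a_{jl})$, the Cauchy–Schwarz inequality and $\sum_lp_l=1$ then give

$$\|\bar Va\|^2\le C\Big(\sum_l\zeta_l\|a_{\cdot l}\|\Big)^2\le C\epsilon_0^2\sum_{j,l}(1-s_l)a_{jl}^2 .\tag{A.13}$$

The columns of $\tilde V$ are conditionally independent and normal, with covariances at most $(C/n)I$. For fixed unit vectors $a,a'$ and $0<t\le1$, each of $\|\tilde Va\|^2$ and $a'^\top\bar V^\top\tilde Va$ deviates from its conditional mean by more than $t$ with probability at most $2e^{-cnt^2}$. A union bound over $1/4$-nets of the unit sphere, of size at most $9^m$, yields

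$$\big\|V^\top V-\bar V^\top\bar V-\operatorname{diag}(\operatorname{tr}Q_l)\big\|=O_p(\sqrt{m/n})=o_p(\eta).$$

For small $\epsilon_0$, the term $1-s_l$ in (A.12) absorbs (A.13), and the term $\eta$ absorbs the remainders. Thus $V^\top V\preceq(\rho/\kappa)I$, and so $\Sigma\succeq\kappa I$, with probability tending to one.

By (A.10), the conditional mean of $\beta_{\mathcal C^c}$ has norm at most $C\sum_l|\alpha_l|\zeta_l\sqrt{s_l}\le C\epsilon_0^2$. Its conditional covariance is $\sum_l\alpha_l^2Q_l\preceq(C\epsilon_0^2/n)I$. Also $b_n\le\epsilon_0^2$. Therefore $EY^2\le1/2+\|\beta\|^2\le1$ with probability tending to one, uniformly in $v$.

*Step 5 (Conclusion).* By (A.9), (A.11) and Step 4, there is a set of designs of probability $1-o(1)$ on which the Kullback–Leibler divergence between the conditional laws for $v$ and $v'$ is at most $C\epsilon_0^4n\delta^2\|v-v'\|^2$. Suppose $n\delta^2\|v-v'\|^2\le4$. For small $\epsilon_0$, Pinsker's inequality then shows that every test between $v$ and $v'$ has average error at least $3/8-o(1)$.

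For the coefficients, take $\delta^2=q/n$ and $v_0=0$, and let $v_1,\dots,v_q$ be independent and uniform on $\{\pm q^{-1/2}\}$. Any estimator misses the sign of each $v_j$ with probability at least $3/8-o(1)$. Its Bayes risk is thus at least $\{3/8-o(1)\}b_n^2$. We may assume that the estimator lies in the ball of radius $b_n$. The exceptional events of Steps 1 and 4 then contribute only $o(b_n^2)$. Since $b_n^2\ge c(q/n)^\omega$, the first bound follows.

For selection, take $\delta^2=1/n$ and compare $v=(1,0,\dots,0)^\top$ with $v'=(0,1,0,\dots,0)^\top$. In the first case $\mathcal S_T$ is empty. In the second, $\mathcal S_T=\{1\}$ and $\beta_1^2=b_n^2\ge cn^{-\omega}$. The testing bound gives the claim.

For the variance, use the same two hypotheses with $q=1$. Let $Z$ be the first predictor and $W$ the others. The difference

$$\operatorname{var}\{(Y+Z)/2\mid W\}-\operatorname{var}\{(Y-Z)/2\mid W\}=\beta_1\operatorname{var}(Z\mid W)$$

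is zero under the first hypothesis. Under the second it is at least $\kappa b_n$ whenever (C2) holds. Append an independent standard normal predictor to $W$. Each term on the left is then the residual variance of a normal model of dimension $d$ satisfying (C2). An estimator with maximal risk below a small multiple of $b_n^2$ would, by Step 1 and Chebyshev's inequality, give a test with average error below $1/4$. This contradiction completes the proof. ∎

### Appendix C. Proof of Theorem 3

We use moment matching, as in Wu and Yang (2016). Let $h_1,\dots,h_d$ be the rows of a Hadamard matrix whose first column consists of ones. Take $t_j\in[\kappa,1]$ with $t_{2j}=1+\kappa-t_{2j-1}$. Let $(Y,X)$ equal $(1,h_j)$ with probability $\kappa/d$, equal $(0,h_j)$ with probability $(t_j-\kappa)/d$, and equal zero otherwise.

The eigenvalues of $\Sigma$ are the $t_j$, and $\|x\|^2\le d/\kappa\le\gamma n$. So (C2) and (C3) hold. Direct calculation gives

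$$\beta_1=\frac\kappa d\sum_{j=1}^d\frac1{t_j},\qquad \sigma^2=\kappa(1-\beta_1).$$

Let $k=2\lceil\log n/\log\log n\rceil$. Draw the $t_{2j-1}$ independently as $\kappa+\rho A/k$, where $A$ is binomial$(k,1/2)$. Under the first prior $A$ is conditioned to be even, and under the second to be odd.

The two expectations of a function differ by $2^{1-k}$ times its $k$th finite difference with step $\rho/k$. They agree for polynomials of degree below $k$. The function $1/t+1/(1+\kappa-t)$ has $k$th derivative at least $k!$, so its two expectations differ by at least $\{\rho/(2e)\}^k$. Hence the prior means of $\beta_1$ differ by at least $n^{-C/\log\log n}$, whereas its prior variances are $O(1/n)$.

Consider a sample with fewer than $k$ observations in every pair $\{h_{2j-1},h_{2j}\}$. Its probability is a product of polynomials of degree below $k$ in the independent variables $t_{2j-1}$. It is therefore the same under both priors. The other samples have total probability at most $d(2n/d)^k/k!\to0$.

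The two mixtures thus have total variation distance tending to zero, while the values of $\beta_1$, and of $\sigma^2$, are separated by $n^{-C/\log\log n}$ with probability tending to one. This proves the theorem. ∎

### Appendix D. Proof of Theorem 4

Write $Z=X_{\mathcal C}$ and $W=X_{\mathcal C^c}$. Since $W^\top\{E(WW^\top)\}^{-1}W\le X^\top\Sigma^{-1}X$, the effective dimension of $W$ is at most $d_e$. Appendix A therefore applies with predictors $W$ and any response in the linear span of $(Y,X)$ with second moment at most one.

Polarizing the quadratic form (2.2) gives a bilinear estimator of the partial covariance of two such responses, after linear regression on $W$. By (2.3), (A.1) and (A.8), its bias is at most $Cr_n$ and its variance is at most $Cr_n^2/q$.

The response $Y-Z^\top\beta_{\mathcal C}$ has a bounded second moment, partial variance $\sigma^2$, and zero partial covariance with $Z$. The partial covariance matrix $\Xi$ of $Z$ has eigenvalues in $[\kappa,1]$. Expanding around $\beta_{\mathcal C}$, we have

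$$\hat\sigma^2(b)=\hat s^2-2\xi^\top(b-\beta_{\mathcal C})+(b-\beta_{\mathcal C})^\top\hat\Xi(b-\beta_{\mathcal C}),\tag{A.14}$$

where $\hat s^2=\hat\sigma^2(\beta_{\mathcal C})$. Bound the biases in operator norm and the fluctuations entry by entry. This gives

$$\hat s^2=\sigma^2+O_p(r_n),\qquad \|\xi\|=O_p(r_n),\qquad \|\hat\Xi-\Xi\|=O_p(\sqrt q\,r_n)=o_p(1).$$

With probability tending to one, $\hat\Xi\succeq(\kappa/2)I$. Then, for all $b$,

$$\hat\sigma^2(b)\ge\hat s^2+\frac\kappa4\|b-\beta_{\mathcal C}\|^2-\frac4\kappa\|\xi\|^2>0 .$$

Note that $\hat\sigma^2_{\mathcal S_T}\le\hat s^2$, that $\|\beta\|$ is bounded, and that $\sigma^2$ is bounded away from zero. Taking logarithms, we find a constant $c_1>0$ such that, uniformly in $\mathcal S$,

$$\mathrm{BIC}_{\mathcal S}-\mathrm{BIC}_{\mathcal S_T}\ge\sum_{j\in\mathcal S_T\setminus\mathcal S}(c_1\beta_j^2-C_nr_n^2)+|\mathcal S\setminus\mathcal S_T|\,C_nr_n^2-O_p(r_n^2).$$

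By (C4), this is positive for all $\mathcal S\ne\mathcal S_T$ simultaneously, with probability tending to one.

For SCAD, let $b^o$ minimize $\hat\sigma^2(b)$ over vectors supported on $\mathcal S_T$. By (A.14), both $\tilde b$ and $b^o$ are within $O_p(r_n)$ of $\beta_{\mathcal C}$, and the gradient of $\hat\sigma^2$ at $b^o$ has norm $O_p(r_n)$.

Take $\lambda_n=C_n^{1/2}r_n$. With probability tending to one, the weights $\dot p_{\lambda_n}(|\tilde b_j|)$ vanish on $\mathcal S_T$ and equal $\lambda_n$ elsewhere. Then $b^o$ satisfies the optimality conditions and has support $\mathcal S_T$. Strict convexity gives $\hat b_{\lambda_n}=b^o$. For every $\lambda$ with $\mathcal S_\lambda\ne\mathcal S_T$, it follows that

$$\mathrm{BIC}_\lambda\ge\mathrm{BIC}_{\mathcal S_\lambda}>\mathrm{BIC}_{\mathcal S_T}=\mathrm{BIC}_{\lambda_n}.$$

This last comparison is the one used by Wang et al. (2009), and it completes the proof. ∎
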